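# The Variance of Stochastic Graph Neural Networks, One Link at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic graph neural network (SGNN) runs on a graph in which each link is active with probability $p$. Gao, Isufi and Ribeiro bounded its output variance by $p(1-p)C\|\mathbf x\|^2+\mathcal O(p^2(1-p)^2)$, with an explicit constant $C$. Their proof expands the second moments of random matrix products and carries variances and covariances through the layers. We give a short proof that needs neither step. A union bound reduces the theorem to the effect of switching one link in one shift of a deterministic network. That effect is controlled by one identity for graph filters and a count of paths. The argument also gives a smaller leading constant, which is attained, and an explicit remainder. It requires only pairwise independent links.

**Index Terms.** Graph neural networks, graph filters, random link losses, variance bounds.

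## I. Introduction

A graph neural network deployed on a physical network exchanges data over links that may fail. Its output is then random even for a fixed input, and one wants to know how much it fluctuates. Isufi, Loukas, Simonetto and Leus [1] studied this question for linear graph filters. Gao, Isufi and Ribeiro [2] introduced the SGNN and, as their main result [2, Thm. 1], bounded its variance in terms of the graph, the filters and the architecture. That theorem is our subject. We do not revisit their separate result on the convergence of training.

The proof in [2] has two stages. The first expands the second moment of a random filter around the expected graph, computes the second moments of the random adjacency and Laplacian matrices, and applies trace inequalities. The second bounds the covariances between features and solves two recursions over the layers, one for energies and one for variances. Gao and Isufi [3] extend the bound to added edges by following the same two stages. A related trace expansion in [4] controls the distance to the output on the nominal graph. We know of no simpler earlier proof. Bounds that track individual edges appear in [5] for filters and in [6] for a single layer, but they do not give this theorem.

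Our starting point is that the coefficient of $p(1-p)$ is decided near $p=0$ and $p=1$. There, the event that two or more links are in their less likely state is of second order. It therefore suffices to study a single link. The paper makes three contributions.

(i) *Single-link sensitivity (Section III-B):* We bound the change caused by switching one link, first for a filter [Proposition 1] and then for the network [Proposition 2]. Both bounds are deterministic and have no error term.

(ii) *Variance bound (Section III-C):* Adding the squares of these changes proves [2, Thm. 1], with a smaller constant and an explicit remainder [Theorem 1].

(iii) *Sharpness (Section IV):* Two examples show that the new constant is attained and that the remainder cannot be deleted.

Several ingredients are borrowed. The partial derivatives of the generalized frequency response used in Proposition 1 were identified in [2, App. A]. Passing a deterministic perturbation through Lipschitz layers is standard in stability analysis [7]. Sorting outcomes by the number of failures is classical in reliability theory [8], and our Lemma 1 is an elementary first-order relative of the Efron–Stein inequality [9]. What we add is that these ingredients suffice, so the moment calculations can be dropped. No result of these papers is assumed. Section V concludes, and the appendices contain the proofs.

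## II. Random Edge Sampling Graph Model

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected, unweighted graph with $N$ nodes and $M\ge1$ edges. Its shift operator $\mathbf S$ is the adjacency matrix or the Laplacian. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\boldsymbol\delta_i$ for the standard basis vectors. In both cases $\mathbf S=\sum_{e\in\mathcal E}\mathbf E_e$, where for $e=\{i,j\}$

$$
\mathbf E_e=\boldsymbol\delta_i\boldsymbol\delta_j^\top+\boldsymbol\delta_j\boldsymbol\delta_i^\top
\qquad\text{or}\qquad
\mathbf E_e=(\boldsymbol\delta_i-\boldsymbol\delta_j)(\boldsymbol\delta_i-\boldsymbol\delta_j)^\top,
$$

respectively. Thus $\|\mathbf E_e\|=\alpha$, with $\alpha=1$ for the adjacency matrix and $\alpha=2$ for the Laplacian. This is the scalar $\alpha$ of [2].

**Definition 1** (Random edge sampling [1], [2]). A $\mathrm{RES}(\mathcal G,p)$ shift is the random matrix $\sum_{e}b_e\mathbf E_e$, where the *link states* $b_e$ are independent Bernoulli($p$) variables.

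### A. Stochastic Graph Neural Network

A stochastic graph filter of order $K\ge 1$ has coefficients $h_0,\dots,h_K$ and uses $K$ such shifts:

$$
\mathbf H=h_0\mathbf I+\sum_{k=1}^K h_k\,\mathbf S_k\cdots\mathbf S_1. \tag{1}
$$

The SGNN of [2] has a first layer, $L-2\ge0$ intermediate layers and a last layer. Its widths are $F_0=F_L=1$ and $F_1=\dots=F_{L-1}=F$. Starting from the input $\mathbf x_0^1=\mathbf x\in\mathbb R^N$, it computes the features

$$
\mathbf x_\ell^f=\sigma\Big(\sum_{g=1}^{F_{\ell-1}}\mathbf H_\ell^{fg}\,\mathbf x_{\ell-1}^g\Big),\qquad 1\le\ell\le L,\quad 1\le f\le F_\ell, \tag{2}
$$

where $\sigma$ acts entrywise. The output is $\boldsymbol\Phi=\mathbf x_L^1$. Each $\mathbf H_\ell^{fg}$ has the form (1), with its own coefficients and its own independently drawn shifts. There are $P=K[2F+(L-2)F^2]$ shifts in total, so $\boldsymbol\Phi$ is a function of $PM$ link states.

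We picture the features as the vertices of a layered diagram and the filters as its arcs. A path from input to output chooses one feature in each of the $L-1$ hidden layers, so there are $F^{L-1}$ such paths. Prescribing a filter fixes one or two of these choices. The number of paths through a given filter of layer $\ell$ is therefore

$$
w_\ell=\begin{cases}F^{L-2},&\ell\in\{1,L\},\\ F^{L-3},&1<\ell<L.\end{cases} \tag{3}
$$

## III. Variance Analysis

The quantity to be bounded is

$$
\operatorname{var}[\boldsymbol\Phi]=\sum_{i=1}^N\operatorname{var}\big[[\boldsymbol\Phi]_i\big]=\mathbb E\|\boldsymbol\Phi-\mathbb E\boldsymbol\Phi\|^2 .
$$

### A. Frequency Responses and Assumptions

The frequency response and the generalized frequency response of the filter (1) are

$$
h(\lambda)=\sum_{k=0}^Kh_k\lambda^k,\qquad 
h(\boldsymbol\lambda)=h_0+\sum_{k=1}^Kh_k\,\lambda_k\cdots\lambda_1 .
$$

The frequencies range over a set $\Lambda\subset\mathbb R$ containing the eigenvalues that the shifts can take. We use only the eigenvalues of the two realizations $\mathbf 0$ and $\mathbf S$ (see also Remark 1). Since $\mathbf S\neq\mathbf 0$, the set $\Lambda$ has at least two points. The following hypotheses are those of [2].

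**Assumption 1.** Every filter satisfies $|h(\lambda)|\le C_U$ for $\lambda\in\Lambda$.

**Assumption 2.** Every filter satisfies $|h(\boldsymbol\lambda)-h(\boldsymbol\lambda')|\le C_g\|\boldsymbol\lambda-\boldsymbol\lambda'\|$ for $\boldsymbol\lambda,\boldsymbol\lambda'\in\Lambda^K$.

**Assumption 3.** The function $\sigma$ is $C_\sigma$-Lipschitz, $\sigma(0)=0$, and $\operatorname{var}[\sigma(z)]\le\operatorname{var}[z]$ for every real random variable $z$.

Taking $z$ uniform on two points $u,v$ gives $|\sigma(u)-\sigma(v)|\le|u-v|$. Hence $\sigma$ is Lipschitz with constant

$$
c=\min(1,C_\sigma).
$$

### B. Sensitivity to a Single Link

The filter (1) is affine in each of its shifts. Changing just one shift therefore creates no higher-order terms.

**Proposition 1.** *Let a filter satisfy Assumptions 1 and 2, and let all its shifts equal a symmetric matrix $\mathbf T$ with eigenvalues in $\Lambda$. Then $\|\mathbf H\|\le C_U$. If one shift is replaced by $\mathbf T+\mathbf E$, the resulting filter $\mathbf H'$ satisfies $\|\mathbf H'-\mathbf H\|\le C_g\|\mathbf E\|$.*

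*Proof.* See Appendix A.

A change in one filter reaches the output along the paths through that filter.

**Proposition 2.** *Let the network (2) satisfy Assumptions 1–3, with all link states equal to $0$ or all equal to $1$. Switching one link state in a filter of layer $\ell$ changes the output by a vector of norm at most*

$$
w_\ell\,\alpha\, C_g\,c^L\,C_U^{L-1}\,\|\mathbf x\|. \tag{4}
$$

*Proof.* See Appendix B.

### C. Variance of the SGNN

To state the remainder, let $B$ be the largest value of $\sum_{k}|h_k|(\alpha M)^k$ over the filters. Every shift has norm at most $\alpha M$, so every realization of every filter has norm at most $B$.

**Theorem 1.** *Let the SGNN (2) run over $\mathrm{RES}(\mathcal G,p)$ and satisfy Assumptions 1–3. For every input $\mathbf x$,*

$$
\operatorname{var}[\boldsymbol\Phi]\le p(1-p)\,C\,\|\mathbf x\|^2+\mathcal O\big(p^2(1-p)^2\big), \tag{5}
$$

*where*

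$$
C=2\alpha M\sum_{\ell=1}^LF^{2L-3}C_\sigma^{2\ell-2}C_U^{2L-2}KC_g^2 .
$$

*More precisely, for every $p\in[0,1]$,*

$$
\operatorname{var}[\boldsymbol\Phi]\le\Big[\,p(1-p)\,C_\star+8\big(PMF^{L-1}B^L\big)^2\,p^2(1-p)^2\Big]\|\mathbf x\|^2, \tag{6}
$$

*where*

$$
C_\star=\alpha^2M\,(2F+L-2)F^{2L-4}\,c^{2L}\,C_U^{2L-2}KC_g^2\ \le\ C .
$$

*Proof.* See Appendix C.

Inequality (5) is [2, Thm. 1]. The proof shows where each factor comes from. The factor $MK$ counts the link states in a filter, and $\alpha C_g$ is the cost of switching one of them. The factor $c^LC_U^{L-1}$ is the gain along the rest of a path, and $(2F+L-2)F^{2L-4}$ is the sum of the squared path counts. When $C_\sigma=1$, the last factor replaces $LF^{2L-3}$ in $C$, and it is at most $3F^{2L-3}$ once $F\ge L-2$.

**Remark 1** (The frequency domain). The proof in [2] evaluates the responses at the eigenvalues of the expected shift $p\mathbf S$. Our proof also gives (5) if, for the given $p\in(0,1)$, only those eigenvalues are known to lie in $\Lambda$. At least two of them are distinct, because $p\mathbf S$ is not a multiple of $\mathbf I$, so Proposition 1 applies to $\mathbf T=p\mathbf S$.

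For $\mathbf T=s\mathbf S$ and $\mathbf E=\pm\mathbf E_e$, the matrices $\mathbf H$ and $\mathbf H'-\mathbf H$ are polynomials in $s$. Moving $s$ from $p$ to the nearer of $0$ and $1$ changes them by $\mathcal O(p(1-p))$. The two bounds of Proposition 1 thus hold at that endpoint with $C_U$ and $C_g$ increased by $\mathcal O(p(1-p))$. These bounds are our only use of Assumptions 1 and 2. Hence $C_\star$ increases by $\mathcal O(p(1-p))$, which the remainder in (5) absorbs.

**Remark 2** (Dependent links). Randomness enters the proof only through Lemma 1 in Appendix C. Theorem 1 therefore holds whenever the $PM$ link states are pairwise independent.

## IV. Examples

These examples are not needed for the proof. In both, $\mathcal G$ is a single edge, $\sigma$ is the identity, and $\mathbf x$ is a unit vector with $\mathbf S\mathbf x=\alpha\mathbf x$.

**The leading constant.** Take $K=1$, $h(\lambda)=\lambda$ for all filters, and $\Lambda=[-\alpha,\alpha]$. Then $C_U=\alpha$ and $C_g=c=1$. The output is $\alpha^L\mathbf x$ times the number of paths whose links are all active. One failure in layer $\ell$ removes exactly $w_\ell$ paths, so (4) is an equality.

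As $p\to1$, the deviation from the failure-free output thus has second moment $(1-p)C_\star+\mathcal O((1-p)^2)$ and mean $\mathcal O(1-p)$. It follows that $\operatorname{var}[\boldsymbol\Phi]/(p(1-p))\to C_\star$. This holds for all $F$ and $L$, and for both shift operators.

**The remainder.** Take the Laplacian, $F=1$, $K=2$, $h(\lambda)=2\lambda-\lambda^2$ and $\Lambda=[0,2]$. Then $C_U=1$. The generalized response $\lambda_1(2-\lambda_2)$ has gradient $(2-\lambda_2,-\lambda_1)$, so we may take $C_g^2=8$, which gives $C=64L$.

Each layer multiplies the signal by $4b_1(1-b_2)$, where $b_1,b_2$ are its link states. At $p=1/2$ this factor has mean $1$ and second moment $4$. Hence $\operatorname{var}[\boldsymbol\Phi]=4^L-1$, which exceeds $p(1-p)C=16L$ for $L\ge3$. The remainder in (5) therefore cannot be deleted, and its coefficient must in general grow exponentially with the depth.

## V. Conclusions

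The variance bound for SGNNs follows from a deterministic estimate for one link and a union bound for two. This route replaces the moment analysis of [2], lowers the leading constant to one that is attained, and weakens the independence requirement. Like the original, the bound is a first-order statement and is most informative when $p$ is near $0$ or $1$. We have made the remainder explicit but have not tried to optimize it.

## Appendix A: Proof of Proposition 1

Since $\mathbf H=h(\mathbf T)$ and $\mathbf T$ is symmetric, Assumption 1 gives $\|\mathbf H\|\le C_U$.

Suppose the $r$th shift is the one replaced, and put $q(\lambda)=\sum_{k=r}^Kh_k\lambda^{k-r}$. By (1),

$$
\mathbf H'-\mathbf H=q(\mathbf T)\,\mathbf E\,\mathbf T^{r-1}.
$$

Choose eigenvalues $\lambda,\mu$ of $\mathbf T$ with $|q(\lambda)|=\|q(\mathbf T)\|$ and $|\mu|=\|\mathbf T\|$. Then

$$
\|\mathbf H'-\mathbf H\|\le|q(\lambda)\mu^{r-1}|\,\|\mathbf E\|.
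$$

The number $q(\lambda)\mu^{r-1}$ is the slope of the affine function $s\mapsto h(\mu,\dots,\mu,s,\lambda,\dots,\lambda)$, with $s$ in position $r$. Assumption 2, applied at two distinct values $s\in\Lambda$, bounds its absolute value by $C_g$. ∎

## Appendix B: Proof of Proposition 2

Before the switch, all shifts equal one matrix $\mathbf T\in\{\mathbf 0,\mathbf S\}$. The switch adds $\pm\mathbf E_e$ to one shift of one filter, say $\mathbf H_\ell^{vu}$. By Proposition 1, all the original filters have norm at most $C_U$, and this filter changes by at most $\alpha C_g$ in norm.

Let $w^-$ count the paths from the input to feature $u$ of layer $\ell-1$. Let $w^+$ count the paths from feature $v$ of layer $\ell$ to the output. Paths of length zero are allowed, so $w^-w^+=w_\ell$.

**Before the switched filter.** By (2) and $\sigma(0)=0$, the original features satisfy $\|\mathbf x_m^f\|\le cC_U\sum_g\|\mathbf x_{m-1}^g\|$. Iterating produces one term per path, so

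$$
\|\mathbf x_{\ell-1}^u\|\le w^-(cC_U)^{\ell-1}\|\mathbf x\|.
$$

**At the switched filter.** Write $\mathbf d_m^f$ for the change in $\mathbf x_m^f$. In layer $\ell$ only feature $v$ changes, and

$$
\|\mathbf d_\ell^v\|\le c\,\alpha C_g\|\mathbf x_{\ell-1}^u\|.
$$

**After the switched filter.** The filters of the layers $m>\ell$ are unchanged, so $\|\mathbf d_m^f\|\le cC_U\sum_g\|\mathbf d_{m-1}^g\|$. Iterating gives

$$
\|\mathbf d_L^1\|\le w^+(cC_U)^{L-\ell}\|\mathbf d_\ell^v\|.
$$

The three displayed inequalities combine to give (4). ∎

## Appendix C: Proof of Theorem 1

The only probabilistic step is the following lemma.

**Lemma 1.** *Let $\mathbf b$ consist of $n\ge2$ pairwise independent Bernoulli($p$) variables, and let $\Psi:\{0,1\}^n\to\mathbb R^N$ satisfy $\|\Psi\|\le R$ everywhere. Let $\mathbf a$ be the all-ones vector if $p\ge1/2$ and the all-zeros vector otherwise. Let $\mathbf a^j$ be $\mathbf a$ with entry $j$ switched. Then*

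$$
\operatorname{var}[\Psi(\mathbf b)]\le p(1-p)\sum_{j=1}^n\|\Psi(\mathbf a^j)-\Psi(\mathbf a)\|^2+8n^2R^2p^2(1-p)^2 .
$$

*Proof.* The mean minimizes the mean squared distance, so $\operatorname{var}[\Psi(\mathbf b)]\le\mathbb E\|\Psi(\mathbf b)-\Psi(\mathbf a)\|^2$. Each entry of $\mathbf b$ differs from that of $\mathbf a$ with probability $t=\min(p,1-p)\le2p(1-p)$. The outcome $\mathbf b=\mathbf a$ contributes nothing to the expectation.

The outcome $\mathbf b=\mathbf a^j$ requires entry $j$ to differ and any one fixed other entry to agree. Its probability is at most $t(1-t)=p(1-p)$, which gives the first term.

In every remaining outcome at least two entries differ. By a union bound, these outcomes have total probability at most $\binom n2t^2\le2n^2p^2(1-p)^2$. The squared distance is at most $4R^2$, which gives the second term. ∎

*Proof of Theorem 1.* Apply Lemma 1 to $\boldsymbol\Phi$ as a function of its $n=PM$ link states. In every realization $\|\mathbf x_m^f\|\le B\sum_g\|\mathbf x_{m-1}^g\|$, so we may take $R=F^{L-1}B^L\|\mathbf x\|$.

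Each filter has $MK$ link states. There are $2F$ filters in the first and last layers together, and $(L-2)F^2$ in the others. By Proposition 2 and (3), the sum in Lemma 1 is at most

$$
MK\Big[2F\cdot F^{2L-4}+(L-2)F^2\cdot F^{2L-6}\Big]\big(\alpha C_g\,c^LC_U^{L-1}\big)^2\|\mathbf x\|^2=C_\star\|\mathbf x\|^2 .
$$

This proves (6). Finally, $\alpha^2\le2\alpha$ and $2F+L-2\le LF$. Also $c^{2L}\le c^{2\ell-2}\le C_\sigma^{2\ell-2}$ for $1\le\ell\le L$, so $Lc^{2L}\le\sum_{\ell=1}^LC_\sigma^{2\ell-2}$. Hence $C_\star\le C$, and (5) follows. ∎
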